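# Limits of goodness-of-fit testing for likelihood ratio ordering in the two-sample problem, with application to the Bernstein polynomial model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Yuan, Yu and Li estimate the ROC curve under likelihood ratio ordering with a Bernstein polynomial of order $N$, and recommend checking the ordering by a goodness-of-fit test. We study how small a violation any such test can detect. The two samples have comparable sizes with total $n$, the baseline density is unrestricted, and the likelihood ratio has at most $N$ monotone pieces. A violation is measured by the $L_1$ distance from the posterior probability of disease to the nondecreasing functions. Our lower and upper bounds agree within a factor of order $(\log\log n)^3$ for all $N$, and within constants outside an intermediate range. For $N\le(n/\log n)^{1/3}$ the minimax rate is $\{N/(n\log^3(N+1))\}^{1/2}$. It then stays near $n^{-1/3}(\log n)^{-5/3}$ until $N$ is almost $n^{2/3}$. It tends to zero if and only if $N=o(n^{5/4})$. When $N\le n^{4/5}$ or $N\ge n$, the lower bound holds inside the Bernstein polynomial model itself.

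**Keywords:** Bernstein polynomials, Goodness of fit, Likelihood ratio ordering, Minimax separation rate, ROC curve.

## 1 Introduction

A biomarker is easiest to interpret when a larger value means a larger probability of disease. In terms of the densities $f_0$ and $f_1$ of the healthy and diseased populations, this says that $f_1/f_0$ is nondecreasing. The property is called likelihood ratio ordering, and it makes the receiver operating characteristic (ROC) curve concave.

Nonparametric likelihood estimation under this ordering was studied by Dykstra et al. (1995) and Westling et al. (2019). Hu et al. (2022) instead write $\log(f_1/f_0)$ as a Bernstein polynomial of order $N$ with ordered coefficients, leave the baseline unspecified, and prove consistency. Their Remark 1 introduces the same model with free coefficients, and their Remark 4 proposes a bootstrap test of the ordering. Any violation that this test misses remains as an error in the monotone fit. This raises the question of how far the test could be improved.

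Other tests of the ordering were developed by Carolan and Tebbs (2005), Beare and Moon (2015) and Beare and Shi (2019). We know of no minimax separation rates for the problem, but two lines of work come close.

The first concerns Gaussian models with a known design. Juditsky and Nemirovski (2002) showed that testing monotonicity is as hard as estimation up to logarithmic factors. Blanchard et al. (2018) obtained a similar result for the positive orthant. Both leave a logarithmic gap. The second concerns equality of two unknown distributions whose densities cross at most $N$ times. Diakonikolas et al. (2015) found the optimal sample size, which corresponds to the separation $N^{1/4}n^{-1/2}+N^{2/3}n^{-5/6}$.

In this paper we treat the ordering hypothesis with an unknown baseline, samples of comparable size, and a likelihood ratio with at most $N$ monotone pieces. The rate for equality acquires one further term, which dominates until $N$ is almost $n^{2/3}$. We determine this term together with its logarithmic factor. The result is exact in order for $N\le(n/\log n)^{1/3}$, and holds within a factor $(\log\log n)^3$ thereafter.

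Section 2 states the results, and Section 3 discusses what remains open. The conditions are collected in the Appendix, and the proofs are in the supplementary material.

## 2 Main results

### 2.1 The testing problem

We observe independent samples of sizes $n_0$ and $n_1$ from distributions $F_0$ and $F_1$ with densities on $[0,1]$. Write $n=n_0+n_1$ and
$$
G=\frac{F_0+F_1}{2},\qquad \theta=\frac{f_1}{f_0+f_1},\qquad d(F_0,F_1)=\inf_{h\text{ nondecreasing}}\int|\theta-h|\,dG .
$$
Thus $\theta$ is the posterior probability of disease under equal prior weights. We call the pair *ordered* if $\theta$ agrees $G$-almost everywhere with a nondecreasing function. Every nondecreasing estimate of $\theta$ has $L_1(G)$ error at least $d(F_0,F_1)$.

**Definition 1.** The class $\mathcal B_N$ consists of the pairs with
$$
f_1(x)=f_0(x)\exp\Big\{\sum_{l=0}^N\beta_l\binom Nl x^l(1-x)^{N-l}\Big\}
$$
for some real $\beta_0,\ldots,\beta_N$. The class $\mathcal M_N$ consists of the pairs for which a version of $\theta$ is monotone on each of at most $N$ intervals partitioning $[0,1]$.

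We have $\mathcal B_N\subset\mathcal M_N$. The larger class also covers a polynomial model that holds only after an unknown increasing transformation of the biomarker.

Fix $\alpha\in(0,1/4)$. The *separation rate* of a class is the infimum of the $\varepsilon$ for which some test has level $\alpha$ over all ordered pairs, and power at least $1-\alpha$ at every pair in the class with $d\ge\varepsilon$. Tests may be randomized.

### 2.2 A multiscale bound on the distance

Like the tests of Baraud et al. (2005), ours compares local means. The next proposition converts these comparisons into a bound on $d$.

Let $p$ be a step function on $2^J$ equal subintervals of $[0,1]$, and let $d(p)$ be its Lebesgue $L_1$ distance from the nondecreasing functions. Let $\bar p_{ji}$ be its mean on the $i$th dyadic cell of length $2^{-j}$. With $x^-=\max(-x,0)$, put
$$
\mu_{ji}=\bar p_{j,i+1}-\bar p_{ji},\qquad \|\mu_j^-\|_q=\Big\{2^{-j}\sum_{i=1}^{2^j-1}(\mu_{ji}^-)^q\Big\}^{1/q}.
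$$

**Proposition 1.** *Suppose that the successive nonzero jumps of $p$ change sign fewer than $\nu$ times. Then, for $q\ge1$ and an absolute constant $C$,*
$$
d(p)\le C\sum_{j=1}^J\min(1,\nu2^{-j})^{1-1/q}\,\|\mu_j^-\|_q .
$$

For $q=1$ the bound does not involve $\nu$.

### 2.3 Lower and upper bounds

For $u\ge1$ define
$$
R_{n,N}(u)=\min\left[1,\ \min\left\{\sqrt{\frac{N}{n\log^3(N+1)}},\ \frac{u}{n^{1/3}(\log n)^{5/3}}\right\}+\frac{N^{1/4}}{n^{1/2}}+\frac{N^{2/3}}{n^{5/6}}\right].
$$
Both theorems assume Conditions C1–C2 in the Appendix: independent samples with densities, $n\ge16$, and $\min(n_0,n_1)\ge\lambda_0n$. The constants $c,C>0$ depend only on $\alpha$ and $\lambda_0$.

**Theorem 1.** *Assume C1–C2. For every $N\ge1$ and every test $\psi$, there are an ordered pair $P\in\mathcal B_N$ and a pair $Q\in\mathcal M_N$ such that*
$$
d(Q)\ge cR_{n,N}(1)\qquad\text{and}\qquad E_Q\psi\le E_P\psi+\alpha .
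$$
*If $N\le n^{4/5}$ or $N\ge n$, then $Q$ can be taken in $\mathcal B_N$.*

**Theorem 2.** *Assume C1–C2. For every $N\ge1$ there is a randomized rank test that has level $\alpha$ over all ordered pairs, and power at least $1-\alpha$ at every $Q\in\mathcal M_N$ with*
$$
d(Q)\ge CR_{n,N}\big((\log\log n)^3\big).
$$

The resulting separation rates for $\mathcal M_N$ are as follows.

| Range of $N$ | Rate | Gap between the bounds |
|---|---|---|
| $N\le(n/\log n)^{1/3}$ | $\{N/(n\log^3(N+1))\}^{1/2}$ | constant |
| $(n/\log n)^{1/3}\le N\le n^{2/3}(\log n)^{-20/3}$ | $n^{-1/3}(\log n)^{-5/3}$ | $O\{(\log\log n)^3\}$ |
| $n^{2/3}(\log n)^{-6}\le N\le n^{4/5}$ | $N^{1/4}n^{-1/2}$ | constant |
| $n^{4/5}\le N\le n^{5/4}$ | $N^{2/3}n^{-5/6}$ | constant |

The same conclusions hold for $\mathcal B_N$, except possibly when $n^{4/5}<N<n$. For both classes, the separation rate tends to zero if and only if $N=o(n^{5/4})$.

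**Remark 1.** Theorem 1 covers the test of Hu et al. (2022) under every bootstrap calibration. Their asymptotics require $N\to\infty$ and $N=o(n)$. Under these conditions some test detects every fixed separation uniformly over $\mathcal B_N$, but no test does so at separation of order $n^{-1/2}$.

**Remark 2.** In the first range, the rate $\sqrt{N/n}$ suggested by counting parameters is not optimal. The best test performs as if the sample size were multiplied by $\log^3N$, and no larger gain is possible.

## 3 Conclusion

We have bounded the sensitivity of every check of likelihood ratio ordering against alternatives with $N$ monotone pieces. We have also constructed a test that attains the bound up to a factor of order $(\log\log n)^3$.

Two gaps remain. We do not know whether this factor can be removed in the intermediate range, and we have not determined the rate for $\mathcal B_N$ when $n^{4/5}<N<n$.

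The lower bounds use baselines concentrated on short intervals, so regularity assumptions on the baseline could change the rates. Our test requires $N$ and has large constants. We make no claim about its performance at clinical sample sizes.

## Appendix: Regularity Conditions

**C1.** We have $n\ge16$ and $\min(n_0,n_1)\ge\lambda_0n$ for a fixed $\lambda_0>0$.

**C2.** The two samples are independent, and each is i.i.d. from a Lebesgue density on $[0,1]$. The densities need not be smooth, bounded or positive.

# Supplementary Material

Constants $c,C$ may change from line to line. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$ and $\lambda_0$. We write $T_L$ for the Chebyshev polynomial of degree $L$.

## S1 Proof of Proposition 1

Write the $L_1$ norm as a maximum over step functions bounded by one, and apply the finite-dimensional minimax theorem. This gives
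$$
d(p)=\max_S\int pS'\,dx=\max_S\Big(-\int S\,dp\Big),
$$
where $S$ ranges over the nonnegative 1-Lipschitz functions with $S(0)=S(1)=0$.

Take a maximizer. Cut $[0,1]$ into at most $\nu$ intervals on each of which the jumps of $p$ have one sign, and keep the values of $S$ at the cut points. Where the jumps are negative, replace $S$ by the largest 1-Lipschitz function with those end values. Elsewhere replace it by the smallest nonnegative one. The objective does not decrease. We may therefore assume that $S$ is piecewise linear, with a set $Z$ of at most $3\nu$ kinks.

For $j<J$, mark both endpoints of every closed dyadic cell of level $j$ that meets $Z$. Mark nothing at level $J$. Let $A_j$ be linear on each cell of level $j$, equal to $(S-2^{-j})_+$ at marked nodes and to $S$ at the other nodes. Then $A_0=0$ and $\int A_J\,dp=\int S\,dp$.

We check that $A_j\ge A_{j-1}$ at each node $x$ of level $j$.

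- Suppose that $x$ is also a node of level $j-1$. If it is marked at level $j$, it is marked at level $j-1$, and the inequality follows. If not, $A_j(x)=S(x)\ge A_{j-1}(x)$.
- Suppose that $x$ is the midpoint of a cell of level $j-1$ that meets $Z$. Both endpoints are marked, so $A_{j-1}(x)\le\{S(x)+2^{-j}-2^{1-j}\}_+\le A_j(x)$.
- If $x$ is the midpoint of any other cell, it is unmarked and $S$ is linear on that cell. Hence $A_{j-1}(x)\le S(x)=A_j(x)$.

The nodal values $c_{ji}$ of $A_j-A_{j-1}$ are at most $3\cdot2^{-j}$. They vanish outside the cells of level $j-1$ that have a marked endpoint, so at most $C\nu$ of them are nonzero.

The hat function $H_{ji}$ of height one at the node $i2^{-j}$ satisfies $\int H_{ji}\,dp=\mu_{ji}$. Consequently
$$
d(p)=-\sum_{j,i}c_{ji}\mu_{ji}\le\sum_{j,i}c_{ji}\mu_{ji}^- .
$$
Hölder's inequality at each level completes the proof. ∎

## S2 Proof of Theorem 1

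If $n$ or $N$ is bounded, then $R_{n,N}(1)\lesssim n^{-1/2}$. In that case take $f_0=1$ and compare $f_1=1$ with $f_1\propto e^{-\gamma x}$, where $\gamma=cn^{-1/2}$. The second pair has $d\gtrsim\gamma$, and the chi-square divergence between the sample laws is at most $e^{Cn\gamma^2}-1$. This suffices.

We may thus assume that $n$ and $N$ are large. Since the classes are nested, we may also assume $N\le n^{5/4}$. Step 1 gives a common reduction, and Steps 2–4 give the three summands of $R_{n,N}(1)$.

**Step 1. Reduction to Poisson processes.** We construct null and alternative priors on pairs of finite measures $(\nu_0,\nu_1)$. Their total masses lie in $[1/2,3]$ with probability tending to one. We observe independent Poisson processes with intensities $4n\nu_0$ and $4n\nu_1$.

With probability tending to one, each process has at least $n$ points. Random subsampling then produces the required samples from the normalized measures. Normalization changes the log ratio only by an additive constant. It therefore suffices to make the two mixture laws $\alpha/2$-close in total variation, with the required class memberships and separation holding with probability tending to one.

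In every construction the log ratio is uniformly bounded on the support. Suppose that $A_1,B_1,A_2,B_2,\ldots$ are disjoint intervals, with $A_i$ to the left of $B_i$ and both of $\nu_0$-mass at least $w_i$. If the infimum of the log ratio on each $A_i$ exceeds its supremum on $B_i$ by at least $\gamma$, then
$$
d\gtrsim\gamma\sum_iw_i. \tag{S1}
$$
Indeed, $\theta$ drops by at least $c\gamma$ from $A_i$ to $B_i$. A nondecreasing function must miss $\theta$ by half this amount throughout one of the two intervals.

Our measures are carried by short intervals $\{x_i+\delta_it:|t|\le1\}$, which we call *clusters*. The centres lie in fixed disjoint closed subintervals of $(0,1)$, and $\delta\le\delta_i\le\delta e^T$. We choose $T$ after $n$ and $N$, and choose $\delta$ last.

Suppose that there are $K$ clusters, and that on each the log ratio is a bounded quadratic in $t$. Match its value and first two derivatives at every centre by a polynomial $\Pi$ of degree at most $3K-1$. As $\delta\to0$, the interpolation data are $O(\delta^{-2})$, and hence so is $\Pi'''$. By Taylor's formula, the error on the clusters is uniformly $O(\delta)$.

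Replacing $\nu_1$ by $e^\Pi\nu_0$ thus changes the mixture laws arbitrarily little and preserves (S1). Such a construction can therefore be placed in $\mathcal B_N$ whenever $3K\le N$.

**Step 2. The first summand.** We use moment matching, as do Lepski et al. (1999), Juditsky and Nemirovski (2002) and Blanchard et al. (2018). For a small constant $c_1$, put
$$
k=\big\lfloor\min\{N/4,(n/\log n)^{1/3}\}\big\rfloor,\qquad L=\lceil\log k\rceil,\qquad M=c_1\sqrt{k\log k/n}.
$$
Then $kM\le c_1$.

Let $z_0<\cdots<z_L$ be the points of $[0,1]$ at which $|T_L(1-2z)|=1$. Lagrange interpolation gives weights $\omega_l$ such that $g(-L^{-2})=\sum_l\omega_lg(z_l)$ for all polynomials $g$ of degree at most $L$. The weights alternate in sign, so
$$
\sum_l|\omega_l|=T_L(1+2L^{-2})\le\cosh2<4 .
$$
Consider the signed measure with mass $1$ at $-L^{-2}$ and mass $-\omega_l$ at $z_l$. Normalize its negative and positive parts, and apply the map $z\mapsto M\{z+1/(2L^2)\}/2$. We obtain finitely supported probability measures $\pi_0$ on $(0,M]$ and $\pi_1$ on $[-M,M]$ with the same first $L$ moments. Moreover, $\pi_1$ gives mass at least $2/5$ to $-M/(4L^2)$.

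Take $2k$ fixed clusters, each carrying uniform $\nu_0$-mass $1/(2k)$. Let $d\nu_1/d\nu_0$ equal $\ell_i=1+2iM$ on cluster $2i-1$ and $\ell_i+V_i$ on cluster $2i$. The $V_i$ are i.i.d. from $\pi_0$ under the null and from $\pi_1$ under the alternative.

All ratios lie in $[1,2]$, and under the null they increase strictly from cluster to cluster. Under the alternative, with probability tending to one, at least $k/3$ of the $V_i$ equal $-M/(4L^2)$. By (S1),
$$
d\gtrsim M/L^2\asymp\{k/(n\log^3k)\}^{1/2},
$$
which is at least a constant times the first summand.

Only one count depends on $V_i$. It is Poisson with mean $\Lambda+U$, where $\Lambda=2n\ell_i/k$ and $U=2nV_i/k$. For small $c_1$ we have $U^2/\Lambda\le e^{-4}L$. Let $m_0,m_1$ be the two mixture mass functions of this count, and let $p_\Lambda$ be the Poisson mass function. The identity $\sum_yp_{\Lambda+u}(y)p_{\Lambda+v}(y)/p_\Lambda(y)=e^{uv/\Lambda}$ gives
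$$
\sum_y\frac{\{m_1(y)-m_0(y)\}^2}{p_\Lambda(y)}
=\sum_{l>L}\frac{(E_1U^l-E_0U^l)^2}{l!\,\Lambda^l}
\le4\sum_{l>L}e^{-3l}\le k^{-3}.
$$
By the Cauchy–Schwarz inequality and summation over $i$, the full mixtures are within $k^{-1/2}$ in total variation.

To place both priors in $\mathcal B_N$, interpolate the log ratios at the $2k$ centres, with derivative one at each centre. The degree is at most $4k-1$. For small $\delta$ the approximation error is negligible, and every null polynomial is increasing on the union of the clusters. The null pairs therefore remain ordered.

**Step 3. The second summand.** This is the usual random-sign argument (Ingster and Suslina, 2003). For $0<\gamma\le1$ let $b(t)=\tanh\{\gamma(t^2-a)\}$, where $a\in(0,1)$ is chosen so that $\int_{-1}^1b=0$.

On a *plain* cluster of weight $w$, both measures are uniform with mass $w$. On a *perturbed* cluster, we multiply $\nu_1$ by $1+\zeta b(t)$ and $\nu_0$ by $1-\zeta b(t)$, where $\zeta$ is an independent fair sign. The masses are unchanged, and the log ratio is $2\zeta\gamma(t^2-a)$. For either sign, the cluster contributes at least $c\gamma w$ to (S1).

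The pooled observations in a cluster have a Poisson number of points with mean $8nw$. Their coordinates $t$ are uniform. Their sample labels $\xi\in\{-1,1\}$ have conditional mean $0$ in a plain cluster and $\zeta b(t)$ in a perturbed one.

Take $k=\lfloor N/3\rfloor$ clusters of weight $1/k$, all plain under the null and all perturbed under the alternative. Since $|b|\le\gamma$, the mixtures satisfy
$$
1+\chi^2\le\cosh^k(8n\gamma^2/k)\le\exp(32n^2\gamma^4/k).
$$
Choosing $\gamma=ck^{1/4}n^{-1/2}$ gives the second summand, and Step 1 places the construction in $\mathcal B_N$. For $N\le n^{4/5}$ the third summand is no larger than the second, so the proof is complete in that range.

**Step 4. The third summand.** Let $n^{4/5}<N\le n^{5/4}$. We adapt the heavy and light cells of Diakonikolas et al. (2015). Hiding distances by random scales follows an idea of Diakonikolas et al. (2017).

Put $k=\lfloor N/20\rfloor$, $h=\lfloor n/20\rfloor$, $K=k+h$, $\varepsilon=ck^{2/3}n^{-5/6}$ and $\gamma=1$. Each of $K$ clusters is independently *heavy*, of weight $1/h$, with probability $h/K$. Otherwise it is *light*, of weight $\varepsilon/k$. Each centre is uniform on its own interval, and $\log(\delta_i/\delta)$ is uniform on $[0,T]$. All these choices are independent.

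Under the null all clusters are plain. Under the alternative the light ones are perturbed. With probability tending to one there are between $k/2$ and $2k$ light clusters. Then $d\gtrsim\varepsilon$, and $\theta$ has at most $6k+1\le N$ monotone pieces. If $N\ge n$, then $3K\le N$, and Step 1 places the construction in $\mathcal B_N$.

The number of points in a cluster has the same law under both hypotheses. Given zero or one point, averaging over $\zeta$ makes the observations identically distributed as well.

Now condition on two points $Z_1,Z_2$, listed in random order, and on their coordinates $t_1,t_2$. Let first $\delta\to0$ and then $T\to\infty$. The law of
$$
\big(Z_1,\ \log(|Z_2-Z_1|/\delta)\big)
$$
becomes arbitrarily close in total variation to a product of two uniform laws that does not depend on $t_1,t_2$. The only other observed quantity is $(\operatorname{sign}(t_2-t_1),\xi_1,\xi_2)$. This triple is uniform on $\{-1,1\}^3$ under both hypotheses, because $b(t_1)b(t_2)$ is symmetric and has mean zero. At an arbitrarily small total variation cost, we may therefore treat the laws of all two-point configurations as equal.

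For clusters with $m\ge3$ points, we also reveal the centre and width. The likelihood ratio of a perturbed to a plain configuration then has second moment at most $2^m$. Let $x=8n\varepsilon/k\le1$ and $y=8n/h\asymp1$ be the expected counts of light and heavy clusters. Bounding the null law from below by its heavy component, we find that the chi-square divergence for one cluster is at most
$$
\frac{(k/K)^2}{h/K}\sum_{m\ge3}\frac{2^mp_x(m)^2}{p_y(m)}\lesssim\frac{k^2x^6}{Kh}.
$$
The clusters are independent, so for the full mixtures
$$
\log(1+\chi^2)\lesssim k^2x^6/h\lesssim n^5\varepsilon^6/k^4 .
$$
This is small when $c$ is small, which completes the proof. ∎

## S3 Proof of Theorem 2

Since $d\le1/2$, we may assume that $n$ is large and $N\le n^{5/4}$.

We say that a procedure *certifies* a statement if it has two properties. It rejects each ordered pair with probability at most $\alpha/4+o(1)$. Also, the probability that it accepts while the statement is false is at most $\alpha/4+o(1)$. All $o(1)$ terms are uniform. The final test runs at most three such procedures and rejects if any of them does.

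Step 1 forms bins. Steps 2 and 3 examine the bin means, Step 4 examines the variation inside the bins, and Step 5 combines the bounds.

**Step 1. Binning.** Toss fair coins $D\in\{0,1\}$, and after each toss take the next unused observation $Z$ from sample $D$. This gives $\min(n_0,n_1)$ i.i.d. pairs with $Z\sim G$ and $E(D\mid Z)=\theta(Z)$. We use only the order of the $Z$'s, so we may assume that $G$ is uniform on $[0,1]$. Divide the pairs into four parts of size $n_*\asymp n$.

Let $K=2^J$ be of order $n^{3/4}$ or $n^{3/5}$, as specified in Step 5. The empirical quantiles of the first part define $K$ bins. By binomial tail bounds, with probability $1-o(1)$ all bin lengths lie in $[1/(2K),2/K]$, and every bin contains at least $m=\lfloor n_*/(4K)\rfloor$ points of the second part.

We condition on such bins and keep $m$ labels from each. These are independent Bernoulli variables with means $p_i$, the bin averages of $\theta$. Let $\bar\theta$ equal $p_i$ on bin $i$, and let $p$ be the step function with the same values on $K$ equal cells. Then
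$$
d(F_0,F_1)\le\|\theta-\bar\theta\|_1+2d(p). \tag{S2}
$$

**Step 2. Tests of adjacent means.** Put $a_j=2^{j/2}n^{-1/2}j^{-3/2}$ and fix $q\in\{2,4\}$. We certify that
$$
\|\mu_j^-\|_q^q\lesssim a_j^q\big\{\min(1,2^{-j}/a_j)+2^{-0.49j}\big\},\qquad 1\le j\le J. \tag{S3}
$$
We combine a pilot estimate with an unbiased estimate of a polynomial. This device comes from functional estimation; see Cai and Low (2011), and Wu and Yang (2019) for the use of Chebyshev polynomials.

Let $M_j=B(j2^j/n)^{1/2}$, with $B$ a large constant. Use half the labels in each bin to form pilot estimates $\hat p_{ji}$ of $\bar p_{ji}$. By Hoeffding's inequality, all errors satisfy $|\hat p_{ji}-\bar p_{ji}|\le M_j/4$, except with probability at most $\sum_j2^{j+1}e^{-cB^2j}\le\alpha/8$. We condition on pilot data with this property.

Reject if some pilot difference $\hat\mu_{ji}$ is below $-M_j/2$. This cannot happen under the null. Otherwise put $I_j=\{i:|\hat\mu_{ji}|\le M_j/2\}$. This set contains every $i$ with $\mu_{ji}<0$, and $|\mu_{ji}|\le M_j$ on it.

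Take $L=\lceil c_2j\rceil$ for a small constant $c_2\le1$, and let
$$
g(x)=\{1-T_L(1-2x)\}^q\ge0.
$$
On $[-1,1]$ we have $|T_L|\le1$ and $|T_L'|\le L^2$. On $[1,\infty)$ we have $T_L'\ge L^2$. Hence
$$
g(x)\le2^q\min(1,L^2x)\quad(0\le x\le1),\qquad g(x)\ge(2L^2|x|)^q\quad(x<0). \tag{S4}
$$
The absolute values of the coefficients of $T_L(1-2x)$ sum to $T_L(3)\le6^L$, so those of $g$ sum to at most $6^{qL}$.

Split the remaining labels in each bin into $qL$ equal groups, discarding any remainder. This yields $qL$ independent unbiased estimates of $\mu_{ji}$. Each has variance at most $CL2^j/n$, which is at most $M_j^2$ for large $B$. In $g(\mu_{ji}/M_j)$, replace each power $\mu_{ji}^l$ by the product of the first $l$ estimates. The resulting $\hat g_{ji}$ is unbiased, and
$$
(E\hat g_{ji}^2)^{1/2}\le(6\sqrt2)^{qL}\qquad(i\in I_j).
$$

For fixed $j$, the variables $\hat g_{ji}$ and $\hat g_{ji'}$ are independent when $|i-i'|>1$. For small $c_2$, the statistic $Y_j=2^{-j}\sum_{i\in I_j}\hat g_{ji}$ therefore has standard deviation at most $C2^{-0.495j}$. By Chebyshev's inequality and a union bound, there is a constant $C_1$ such that, except with probability $\alpha/8$,
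$$
|Y_j-EY_j|\le C_12^{-0.49j}\qquad\text{for all }j.
$$

Under the null, $\mu_{ji}\ge0$ and $\sum_i\mu_{ji}\le1$. Thus (S4) gives $EY_j\le2^q\min(1,L^22^{-j}/M_j)$. Reject if some $Y_j$ exceeds this bound by more than $C_12^{-0.49j}$.

For any pair, (S4) also gives $EY_j\ge(2L^2/M_j)^q\|\mu_j^-\|_q^q$. Since $M_j/L^2\asymp a_j$, the procedure certifies (S3).

**Step 3. A sharper bound at intermediate levels.** Choose $j_0$ with $w=2^{-j_0}\asymp(\log n/n)^{1/3}$, so that $M_{j_0}\asymp w$. We certify that
$$
\|\mu_j^-\|_1\lesssim w\Big(\frac{\log\log n}{\log n}\Big)^2
\qquad\text{whenever }2^{j_0}<2^j\le n^{1/3}\log^5n. \tag{S5}
$$
The idea is that, under the null, coarse means confine each fine difference to an interval that is typically much shorter than $[0,M_j]$.

Keep the pilot estimates, the pilot rejection rule and the sets $I_j$. The two cells defining $\mu_{ji}$ lie in cells $u$ and $v$ of level $j_0$, where $v\in\{u,u+1\}$. Set
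$$
M_{ji}=\min\big\{M_j,\ |\hat p_{j_0,v+1}-\hat p_{j_0,u-1}|+M_{j_0}\big\}.
$$
Means beyond the left and right ends are read as $0$ and $1$, respectively.

Under the null, $0\le\mu_{ji}\le\bar p_{j_0,v+1}-\bar p_{j_0,u-1}$. Hence $\mu_{ji}\le M_{ji}$ for $i\in I_j$, and telescoping gives a constant $C_2$ with
$$
2^{-j}\sum_iM_{ji}\le C_2w. \tag{S6}
$$
Reject if (S6) fails.

Now take $q=2$ and $L=\lfloor c_3\log n/\log\log n\rfloor$, and estimate $g(\mu_{ji}/M_{ji})$ by products as before. For every pair, $M_j/M_{ji}\le M_j/M_{j_0}\lesssim\log^3n$. For $i\in I_j$, the new estimates $\hat g_{ji}$ thus have root mean square at most $(C\log^3n)^{2L}\le n^{1/10}$, provided $c_3$ is small. It follows that
$$
Y_j'=2^{-j}\sum_{i\in I_j}M_{ji}\hat g_{ji}
$$
has standard deviation at most $CM_jn^{1/10}2^{-j/2}\le wn^{-1/20}$.

The null mean of $Y_j'$ is at most $4C_2w$. Reject if some $Y_j'$ exceeds $(4C_2+1)w$. Outside an event of probability $o(1)$, acceptance and (S4) imply
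$$
L^42^{-j}\sum_i(\mu_{ji}^-)^2/M_{ji}\lesssim w.
$$
The Cauchy–Schwarz inequality and (S6) give $\|\mu_j^-\|_1\lesssim w/L^2$, which is (S5).

**Step 4. Variation inside the bins.** Let $K\asymp n^{3/5}$ and $k=N+K$. For pairs in $\mathcal M_N$, we certify that
$$
\|\theta-\bar\theta\|_1\lesssim k^{1/4}n^{-1/2}+k^{2/3}n^{-5/6}. \tag{S7}
$$
Diakonikolas et al. (2015) obtain this rate for an exact equality null. We need a statistic that also tolerates a monotone trend.

*Residuals.* Put $\tau=n^{-1/10}$. With probability $1-o(1)$, every bin proportion $\hat p_i$ from the second part is within $\tau/4$ of $p_i$. Discard the two end bins and each bin with $|\hat p_{i+1}-\hat p_{i-1}|>\tau$. Under the null, at most $4/\tau+2$ bins are discarded. Reject if there are more.

Let $r=\theta-\bar\theta$ on the retained bins, and $r=0$ elsewhere on $\mathbb R$. If we have not rejected, then
$$
\|\theta-\bar\theta\|_1\le\|r\|_1+Cn^{-1/2}.
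$$
Under the null, the oscillations of $\theta$ on the retained bins are at most $2\tau$ and sum to at most one. Hence $\|r\|_2^2\lesssim\tau/K\asymp n^{-7/10}$.

For each point in the first quarter of the third part, let $\xi=D-D'$. Here $D'$ is an unused label from the same bin in the rest of that part. Set $\xi=0$ in discarded bins. Enough labels are available with probability $1-o(1)$. We may therefore work with order $n$ i.i.d. pairs $(Z,\xi)$ satisfying $|\xi|\le1$ and $E(\xi\mid Z)=r(Z)$.

*The statistics.* Let $\rho_1$ be the largest power of two not exceeding $n_*/2$, and $\rho_0$ the largest not exceeding $\min(k,\rho_1)$. For each power of two $\rho\in[\rho_0,\rho_1]$, use the fourth part to form $\rho_1/\rho$ independent Poisson processes of rate $\rho$. Points may be reused for different $\rho$. The supply fails only with exponentially small probability, so we analyse exact Poisson processes.

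Each process partitions $[0,1]$ into intervals. Let $\kappa(x,y)$ be $\rho$ times the fraction of these partitions in which $x$ and $y$ share an interval. Let $U_\rho$ be the average of $\xi_i\xi_{i'}\kappa(Z_i,Z_{i'})$ over $i\ne i'$. With $\hat r$ denoting the Fourier transform, its mean is
$$
Q_\rho=\rho\iint r(x)r(y)e^{-\rho|x-y|}\,dx\,dy
=\frac1{2\pi}\int\frac{2\rho^2|\hat r(\omega)|^2}{\rho^2+\omega^2}\,d\omega\le2\|r\|_2^2. \tag{S8}
$$
We claim that
$$
\operatorname{Var}U_\rho\lesssim Q_\rho\frac{\log n}{n}+\frac{\rho}{n^2}. \tag{S9}
$$

For one partition, put $W=\rho\sum_I(\int_Ir)^2$, so that $EW=Q_\rho$. Adding a cut at $x$ changes $W$ by $-2\rho A_xB_x$. Here $A_x$ and $B_x$ are the integrals of $r$ over the two new intervals to the left and right of $x$. They are independent, and $EB_x^2\le2/\rho^2$.

We use two facts about a Poisson process of rate $\rho$ (Last and Penrose, 2017, Theorems 18.7 and 4.1). The Poincaré inequality bounds the variance of a functional by $\rho$ times the integrated mean square change caused by adding a point. The Mecke formula expresses the mean of a sum over the points as $\rho$ times the integrated mean of the summand at an added point. They give, respectively,
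$$
\operatorname{Var}W\le8\rho\int_0^1EA_x^2\,dx,\qquad Q_\rho\ge\rho^2\int_0^1EA_x^2\,dx .
$$
Given the partitions, the mean of $U_\rho$ is an average of $\rho_1/\rho$ independent copies of $W$. The variance of this conditional mean is therefore at most $8Q_\rho/\rho_1$.

The conditional variance of the U-statistic is at most
$$
\frac Cn\int\Big\{\int\kappa(x,y)r(y)\,dy\Big\}^2dx+\frac C{n^2}\iint\kappa^2 .
$$
By Jensen's inequality, it suffices to bound the expectations of these integrals for a single partition. The second has expectation at most $2\rho$. The first equals
$$
\rho^2\sum_I|I|\Big(\int_Ir\Big)^2\le(C\log n)W+\rho^2\sum_I|I|^3\,1\{\rho|I|>C\log n\}.
$$
For the interval containing any given point, $\rho|I|$ is dominated by a sum of two standard exponential variables. The last term thus has expectation at most $1/n$ for large $C$. This proves (S9).

For a large constant $A$, reject if some $U_\rho$ exceeds
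$$
t_\rho=A\,\frac{\sqrt\rho}{n}\,\min(\rho/\rho_0,\rho_1/\rho)^{1/4}.
$$
Since $\rho_0\gtrsim n^{3/5}$, (S8) gives $Q_\rho\le t_\rho/2$ under the null. By (S9) and Chebyshev's inequality, the null rejection probabilities sum to $O(A^{-2})+o(1)$. If some $Q_\rho$ exceeds $2t_\rho$, the same bound applies to the acceptance probability. We have therefore certified that $Q_\rho\le2t_\rho$ for all $\rho$.

*From $Q_\rho$ to $\|r\|_1$.* By (S8) and the Cauchy–Schwarz inequality, every $v\in H^1(\mathbb R)$ satisfies
$$
\Big(\int rv\Big)^2\le Q_\rho\big(\|v\|_2^2+\rho^{-2}\|v'\|_2^2\big). \tag{S10}
$$
The function $r$ is monotone on each of at most $k$ intervals partitioning $[0,1]$. Hence there is a function $s$ supported on $[0,1]$, with $|s|\le1$ and total variation at most $Ck$, such that $rs=|r|$. Its moving average $s_h$ over windows of length $h$ satisfies
$$
\|s_h\|_2\le1,\qquad\|s-s_h\|_1\lesssim kh,\qquad\|s_h'\|_2^2\lesssim k/h.
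$$
Take $h=k^{-1/3}n^{-5/6}$, which is at most $1/\rho_1$, and write
$$
s=s_{1/\rho_0}+\sum_{\rho_0<\rho\le\rho_1}(s_{1/\rho}-s_{2/\rho})+(s_h-s_{1/\rho_1})+(s-s_h).
$$
For the first term at $\rho=\rho_0$, and for each summand at its own $\rho$, the bracket in (S10) is at most $Ck/\rho$. For the third term at $\rho=\rho_1$, it is at most $Ck/(hn^2)$. The last term contributes at most $Ckh$ because $|r|\le1$. Therefore
$$
\|r\|_1\lesssim\sum_\rho\sqrt{\frac{kt_\rho}{\rho}}+\sqrt{\frac{kt_{\rho_1}}{hn^2}}+kh
\lesssim\frac{k^{1/2}}{n^{1/2}\rho_0^{1/4}}+\frac{k^{2/3}}{n^{5/6}}.
$$
If $k\le\rho_1$, the first term on the right is of order $k^{1/4}n^{-1/2}$. Otherwise it is dominated by the second. This proves (S7).

**Step 5. Combining the bounds.** We obtain two tests.

For the first, suppose that $N\le n^{1/3}$. Take $K\asymp n^{3/4}$ and run Step 2 with $q=4$. For a pair in $\mathcal M_N$, the jumps of $p$ change sign at most $CN$ times, and $\|\theta-\bar\theta\|_1\lesssim N/K$. By (S2), (S3) and Proposition 1, this test certifies
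$$
d\lesssim\frac NK+\sum_j\min(1,N2^{-j})^{3/4}a_j\lesssim\sqrt{\frac{N}{n\log^3(N+1)}}. \tag{S11}
$$

For the second, take $K\asymp n^{3/5}$ and run Steps 2–4 with $q=2$. Proposition 1 gives $d(p)\lesssim\sum_j\|\mu_j^-\|_1$. We split this sum into three ranges.

- By (S3), the levels $j\le j_0$ contribute at most $Ca_{j_0}\asymp w/\log^2n$.
- The $O(\log\log n)$ levels covered by (S5) contribute at most $Cw(\log\log n)^3/\log^2n$.
- By (S3), the remaining levels contribute at most a constant times
$$
\sum_{n^{1/3}\log^5n<2^j\le K}\big\{(a_j2^{-j})^{1/2}+a_j2^{-0.245j}\big\}\lesssim n^{-1/3}(\log n)^{-2}+n^{-0.347}.
$$

Here $w/\log^2n\asymp n^{-1/3}(\log n)^{-5/3}$, and the contribution of $K$ to (S7) is $O(n^{-0.35})$. By (S2), the three procedures together bound the distance by
$$
d\lesssim\frac{(\log\log n)^3}{n^{1/3}(\log n)^{5/3}}+\frac{N^{1/4}}{n^{1/2}}+\frac{N^{2/3}}{n^{5/6}}. \tag{S12}
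$$

If $N\le n^{1/3}$, use whichever test has the smaller bound in (S11) and (S12). If $N>n^{1/3}$, use the second test. In that case the inner minimum in $R_{n,N}((\log\log n)^3)$ is of the order of its second entry. Both error probabilities are at most $3\alpha/4+o(1)$, which is at most $\alpha$ for large $n$. ∎
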